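# Optimal exponents for clique covers and max vertex cover in terms of the least eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *clique cover* of a simple graph gives nonnegative weights to its cliques so that each edge receives total weight exactly 1. The *load* of a vertex is the total weight of the cliques through it. Covers of small load make the clique relaxation of maximum vertex cover nearly exact. We show that an $n$-vertex simple graph with least eigenvalue at least $-\lambda$, where $\lambda\ge2$, has a cover of average load $O(\lambda^4)$ and a cover of maximum load $O(\lambda^5\log^2\lambda)$, and that its clique relaxation has additive gap $O(\lambda^4n)$. None of these powers of $\lambda$ can be lowered. To prove this we construct, for every fixed $\varepsilon>0$, graphs of density $1/2+o(1)$ with least eigenvalue at least $-n^{1/4+\varepsilon}$ and polylogarithmic clique number.

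## 1. Introduction

In the *maximum vertex cover* problem (MVC) one must choose $p$ vertices of a graph $G=(V,E)$ meeting as many edges as possible. Linear programming with pipage rounding gives ratio $3/4$ [1]. Semidefinite programming gives about $0.929$, and it is Unique-Games-hard to do better [15, 2]. Galluccio and Nobili [8] added clique inequalities to the linear program and obtained ratio $1-1/(2q)$ when the edge weights are a nonnegative combination of cliques of size at least $q$. This raises the question of which graphs can be covered by large cliques.

We study the question for simple unweighted graphs. A *cover* is a nonnegative weighting $c$ of the cliques with $\sum_{Q\ni v,w}c_Q=1$ for every edge $vw$. The *load* of $v$ is $\rho_v=\sum_{Q\ni v}c_Q$. If $A$ is the adjacency matrix, then $A+\mathrm{diag}(\rho_v)=\sum c_Q1_Q1_Q^T$ is positive semidefinite. So the maximum load is at least the magnitude of the least eigenvalue, a bound studied by Cioabă, Elzinga and Gregory [4]. We are interested in the converse.

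Suppose that the least eigenvalue is at least $-\lambda$ and the average degree is $d$. For fixed $\lambda$, Hoffman [9] and Kim, Koolen and Yang [12] showed that the graph is approximately a union of dense pieces. Jin, Milojević, Tomon and Zhang [10] obtained polynomial bounds: if $\lambda\le d^\gamma$ with $\gamma<1/10$ and $d$ is large, there is a clique of size $d^{1-4\gamma}$. Their method was developed further by Yip [17].

In the other direction, de Caen's equiangular lines [6] give dense graphs with $\lambda=\Theta(n^{1/4})$ that are far from every vertex-disjoint union of cliques. This property does not exclude large overlapping cliques, so it gives no lower bound on loads. A recent preprint [18, Section 4.4] uses fields of characteristic two to construct graphs with small cliques and $\lambda$ about $d^\gamma$, for $\gamma>1/3$.

In this paper we find the correct exponents (Theorem 6.4). The average load can always be made $O(\lambda^4)$, the maximum load can be made $O(\lambda^5\log^2\lambda)$, and the clique relaxation has additive gap $O(\lambda^4n)$. The matching lower bounds come from dense graphs with $\lambda\le n^{1/4+\varepsilon}$ and polylogarithmic clique number (Theorem 6.3). Thus $1/4$ is the threshold exponent for the condition $\lambda\le d^\gamma$ to force a clique of polynomial size.

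Our covers may use small cliques on some edges. The gap bound measures the strength of the linear relaxation and is not an improvement on semidefinite algorithms.

The upper bounds start from the identity $A\circ A=A$ for the entrywise product, as in [10]. The lower bounds, in Section 6, do not depend on Sections 3–5.

## 2. The clique relaxation

Let $f$ be a function on $[0,1]^V$ that is convex in every direction $e_i-e_j$, and let $x$ have integral coordinate sum. *Pipage rounding* [1] repeatedly shifts mass between two fractional coordinates. It ends with a $0$–$1$ vector that has the same sum, is supported inside the support of $x$, and has value at least $f(x)$.

The clique relaxation of [8] maximizes $\sum_{ij\in E}z_{ij}$ subject to $0\le x\le1$, $z\ge0$, $\sum x_i\le p$ and

$$\sum_{ij\in Q}z_{ij}\le h\sum_{i\in Q}x_i+\binom{|Q|-h}{2}\qquad (Q\text{ a clique},\ 0\le h<|Q|).\tag{1}$$

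We write $LP$ for its value and $OPT$ for the optimum of MVC.

**Lemma 2.1.** *For every cover, $LP-OPT\le\frac18\sum_v\rho_v$.*

*Proof.* Let $(x,z)$ be feasible. For a clique $Q$ put $q=|Q|$, $s=\sum_{i\in Q}x_i$ and $j=\max(1,\lceil s\rceil)$. Taking $h=q-j$ in (1) gives

$$\sum_{ik\in Q}z_{ik}\le(q-j)s+\binom j2\le qs-\frac{s(s+1)}2=\sum_{ik\in Q}(x_i+x_k-x_ix_k)+\frac12\sum_{i\in Q}x_i(1-x_i).$$

Summing with weights $c_Q$ yields $\sum z_{ik}\le F(x)+\frac18\sum\rho_v$, where $F(x)=\sum_{ik\in E}(x_i+x_k-x_ix_k)$. Since $F$ is nondecreasing, we may raise $x$ to sum $p$. Pipage rounding then gives $F(x)\le OPT$. ∎

## 3. Quasi-cliques

In Sections 3–5 we assume that $\lambda$ exceeds a sufficiently large absolute constant and that $M=A+\lambda I$ is positive definite. This costs a constant factor in $\lambda$, and it passes to induced subgraphs. All implied constants in these sections are absolute.

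Put $\kappa=\lambda(\lambda-1)$, so that $M\circ M=M+\kappa I$. Let $u_v=M^{1/2}e_v$, and let $\bar u_B$ be the mean of the vectors $u_v$, $v\in B$. Then $|u_v|^2=\lambda$ and

$$|\bar u_B|^2<1+\lambda/|B|.\tag{2}$$

Let $K=10^4$. A *quasi-clique* is a set $Q$ of at least $K\lambda^3$ vertices, each having at least $0.9|Q|$ neighbours in $Q$.

**Lemma 3.1.** *If $Q$ is a quasi-clique, every vertex of $G$ is adjacent either to at most $10\lambda^3$ vertices of $Q$ or to all but at most $10\lambda^3$ of them.*

*Proof.* Let $\alpha\ge0.9|Q|$ be the largest eigenvalue of $G[Q]$, with unit eigenvector $\phi\ge0$. Then $\alpha\le\|\phi\|_1^2$. The eigenvalue equation gives first $\phi_z\le\|\phi\|_1/\alpha$ and then $\phi_z\ge\frac89\|\phi\|_1/\alpha$.

Let $\sigma_1\ge\sigma_2$ be the two largest eigenvalues of the principal submatrix $M_Q$. Comparison with the all-ones matrix gives $\sigma_2\le0.1|Q|+\lambda\le\sigma_1/2$. Write $M_Q=aa^T+M'$ with $a=\sqrt{\sigma_1}\phi$. Then $M'\succeq0$ and $a_z^2>3/4$ for every $z$. By the Schur product theorem,

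$$M_Q+\kappa I=M_Q\circ M_Q\succeq\mathrm{diag}(a)\,(aa^T+2M')\,\mathrm{diag}(a).$$

Comparing second eigenvalues gives $\sigma_2+\kappa\ge\frac32\sigma_2$, so $\sigma_2\le2\lambda^2$.

Hence, for any vertex $v$, the vector $(\langle u_v,u_z\rangle)_{z\in Q}$ is within squared distance $\sigma_2|u_v|^2\le2\lambda^3$ of a multiple of $\phi$. The entries of that multiple are either all at most $9/17$ or all at least $8/17$. In the first case each neighbour of $v$ contributes at least $(8/17)^2$ to the squared distance. In the second case each non-neighbour other than $v$ does. ∎

**Lemma 3.2.** *Inclusion-wise maximal quasi-cliques have the following properties.*

*(a) A vertex with more than $10\lambda^3$ neighbours in one of them belongs to it.*

*(b) Two of them share at most $2\lambda$ vertices.*

*(c) A vertex lies in at most $2\lambda$ of those that have size at least $K\lambda^4$.*

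*Proof.* For (a), Lemma 3.1 shows that adding the vertex gives a quasi-clique.

Consequently $\langle\bar u_Q,u_z\rangle$ lies in $[0.999,1.001]$ for $z\in Q$ and is at most $10\lambda^3/|Q|$ otherwise. For distinct maximal $Q,Q'$ we obtain

$$\langle\bar u_Q,\bar u_{Q'}\rangle\le10\lambda^3/|Q|+1.001|Q\cap Q'|/|Q'|.\tag{3}$$

Let $B=Q\cap Q'$ be nonempty. Counting the neighbours and non-neighbours in $B$ of a vertex of $Q'\setminus Q$ gives $|B|\le20\lambda^3$. So $|\bar u_Q+\bar u_{Q'}|^2\le2.01$, while $\langle\bar u_B,\bar u_Q+\bar u_{Q'}\rangle\ge1.998$. Thus $|\bar u_B|^2>1.9$, and (2) gives (b).

For (c), the right side of (3) is now at most $0.002/\lambda$. If $v$ lies in $k$ such sets, Cauchy–Schwarz applied to $u_v$ and the sum of their means gives $(0.999k)^2\le1.001k\lambda+0.002k^2$. Hence $k\le2\lambda$. ∎

## 4. Finding the quasi-clique of an edge

Suppose that each $u_v$ were a sum of orthonormal vectors, one for each clique through $v$ in an edge partition. The coordinatewise product of $u_v$ and $u_w$ would then identify the clique containing $vw$. We build an approximate version of this product, guided by the description of orthonormal bases through Frobenius algebras [5].

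Let $H=\mathbb R^V$. We identify tensors with linear maps by grouping their legs, and $\|\cdot\|$ is the Frobenius norm. A map is *bounded* if its operator norm is $O(1)$. Put $\eta=\lambda^2\sqrt n$, and write $X\approx Y$ if $\|X-Y\|=O(\eta)$. This relation is preserved when a bounded map is applied to some legs.

Set
$$\tilde M=M+\kappa I,\qquad R=M^{1/2},\qquad \tilde R=\tilde M^{1/2},\qquad S=R\tilde R.$$
Let $\sigma_i,\tilde\sigma_i,s_i$ be the eigenvalues of $M,\tilde M,S$ in a common orthonormal eigenbasis. Note that $M\approx S\approx\tilde M$.

Define $\Psi e_v=u_v\otimes u_v$. Since $\Psi^*\Psi=\tilde M$, the map $\Delta=\Psi\tilde R^{-1}$ is an isometry. The symmetric tensors $T_k=\sum_vu_v^{\otimes k}$ satisfy $T_3=\Psi R=\Delta S$ and $T_4=\Psi\Psi^*=\Delta\tilde M\Delta^*$. Therefore

$$\|T_4-(\Delta\otimes I\otimes I)T_3\|=\|\tilde M-S\|\le\eta.\tag{4}$$

Let $\Lambda$ act on $H\otimes H$ by multiplying the $(v,w)$ entry by $M_{vw}$. Substituting the definition of $\Delta$ gives

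$$\Gamma:=(\Delta^*\otimes I)(I\otimes\Delta)=(\tilde R^{-1}\otimes R)\,\Lambda\,(R\otimes\tilde R^{-1}).\tag{5}$$

The map $\Gamma$ is a contraction. By (4) and symmetry, $(\Gamma\otimes I)T_3\approx T_3$.

Let $t_{ijk}$ be the entries of $T_3$ in the eigenbasis, so that $\sum_{jk}t_{ijk}^2=s_i^2$. We first show that $T_3$ essentially links only nearly equal eigenvalues. The operator inequality in the proof is a form of one due to Lin, Kim and Hsieh [13].

**Lemma 4.1.** *The tensor $\xi$ with entries $t_{ijk}(s_i^2-s_j^2)/(s_i^2+s_j^2)$ satisfies $\xi\approx0$.*

*Proof.* Put $D=S\otimes S^{-1}$. By (5), $D\Gamma D^{-1}=\Gamma^*$ is a contraction. Hence

$$\begin{pmatrix}I&\Gamma\\\Gamma^*&I\end{pmatrix}\preceq\begin{pmatrix}I+D^{-2}&0\\0&I+D^2\end{pmatrix}.$$

The left side is $U^*U$ for $U=[\Delta\otimes I,\ I\otimes\Delta]$. It follows that $h_3+h_1\preceq I$, where

$$h_3=(\Delta\otimes I)(I+D^{-2})^{-1}(\Delta^*\otimes I),\qquad h_1=(I\otimes\Delta)(I+D^2)^{-1}(I\otimes\Delta^*).$$

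The operator $h_3$ is invariant under exchanging legs 1 and 2, and exchanging legs 1 and 3 turns it into $h_1$. Define $h_2$ from $h_3$ by exchanging legs 2 and 3. Then $0\preceq I-h_i-h_j\preceq I$ whenever $i\ne j$.

Let these operators act on the first three legs of $T_4$, and put $\zeta_i=(2h_i-I)T_4$. With $\Delta'=\Delta\otimes I\otimes I$ we have $(2h_3-I)\Delta'T_3=\Delta'\xi$. Also $\langle T_3,\xi\rangle=0$ by antisymmetry. So (4) gives

$$\|\xi\|\le\|\zeta_3\|+\eta,\qquad|\langle T_4,\zeta_3\rangle|\le2\eta\|\xi\|+\eta^2.$$

By the symmetry of $T_4$, for $i\ne j$,

$$\tfrac14\|\zeta_i+\zeta_j\|^2=\|(I-h_i-h_j)T_4\|^2\le\langle T_4,(I-h_i-h_j)T_4\rangle=-\langle T_4,\zeta_3\rangle.$$

Since $2\zeta_3=(\zeta_1+\zeta_3)+(\zeta_2+\zeta_3)-(\zeta_1+\zeta_2)$, we get $\|\xi\|\le\eta+3(2\eta\|\xi\|+\eta^2)^{1/2}$. Thus $\|\xi\|\le21\eta$. ∎

Put $\theta=10K\lambda^3$, and let $P$ project onto the eigenvectors with $\sigma_i\ge\theta$. The *level* of $i$ is $\lfloor\log_2s_i\rfloor$. Define a symmetric tensor $\tau$ by

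$$\tau_{ijk}=t_{ijk}(s_is_js_k)^{-1/3}$$

if $\sigma_i,\sigma_j,\sigma_k\ge\theta$ and the three levels differ pairwise by at most 1, and by $\tau_{ijk}=0$ otherwise. We also regard $\tau$ as a map $H\to H\otimes H$. A *weight* is a product of powers of $M$ and $\tilde M$ applied to the three legs, with fixed exponents whose sum is 1.

**Lemma 4.2.** *The operator norm of $\tau$ is at most 18, and $\omega\tau\approx T_3$ for every weight $\omega$.*

*Proof.* The block of $\tau$ belonging to three given levels is a compression of $(S^{-1/3}\otimes S^{-1/3})\Delta S^{2/3}$, so it has operator norm at most $2^{4/3}$. Blocks with the same pattern of level differences have orthogonal domains and orthogonal ranges. There are seven patterns, which proves the first claim.

Let $\beta_{ijk}$ be the largest value of $|s_a^2-s_b^2|/(s_a^2+s_b^2)$ for $a,b\in\{i,j,k\}$. By Lemma 4.1, $\sum t_{ijk}^2\beta_{ijk}^2=O(\eta^2)$. On a retained triple, the entry of $\omega\tau-T_3$ is $t_{ijk}\,O(\beta_{ijk}+\kappa/s_i)$, and $\sum t_{ijk}^2\kappa^2/s_i^2=\kappa^2n$.

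On any other triple, either $\beta_{ijk}\ge3/5$ or one of $\sigma_i,\sigma_j,\sigma_k$ is below $\theta$. Triples of the last kind contribute at most
$$3\sum_{\sigma_i<\theta}\sigma_i\tilde\sigma_i\le3(\theta+\kappa)\operatorname{tr}M=O(\eta^2).\qquad∎$$

Let $L_x$ be $\tau x$ viewed as a symmetric matrix, and put $\mathcal E=(\tau^*\otimes I)(I\otimes\tau)$. This map is bounded and symmetric, and $\mathcal E(x\otimes y)=L_xL_y$. As a 4-tensor, it is $\tau\tau^*$ with its legs permuted.

**Lemma 4.3.** *(a) The map $Y=I-\tau^*\Delta$ satisfies $\tilde MY\approx0$ and $Y\tilde M\approx0$.*

*(b) Applying $\tau$ to any leg of $T_3$, or $M$ to any leg of $\tau\tau^*$ or $\mathcal E$, gives a tensor $\approx T_4$.*

*(c) With $\mathcal E$ acting on two legs, $\mathcal ET_3\approx T_3$ and $\mathcal ET_4\approx T_4$.*

*Proof.* Put $Z=\tau-\Delta$, so that $ZS\approx0$ by Lemma 4.2. Since $Y=-Z^*\Delta$, we have $\tilde MY\approx0$.

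Next let $X=\tau^*\tau-I=\tau^*Z+Z^*\Delta$. If $X_{ij}\ne0$ then $s_j\le8s_i$. Hence $\|XS\|\le\|\tau^*ZS\|+8\|SZ^*\Delta\|=O(\eta)$. As $Y=\tau^*Z-X$, part (a) follows.

For (b), we have $\tau T_3^*=\tau S\Delta^*\approx\Delta S\Delta^*\approx T_4$. The other assertion follows from this one and Lemma 4.2.

By (b) and (a), $\mathcal ET_3$ is approximately the 3-tensor $\tau^*T_4=\tau^*\Delta\tilde M\Delta^*\approx S\Delta^*$, which is $T_3$. Applying $\tau$ to the third leg gives $\mathcal ET_4\approx T_4$. ∎

Write $L_v=L_{u_v}$ and $\Lambda_P=(P\otimes P)\Lambda(P\otimes P)$. The product we want is
$$g_{vw}=L_vu_w=\tau^*(u_v\otimes u_w).$$
It is symmetric in $v,w$ and lies in the range of $P$.

**Lemma 4.4.** *For each of the following quantities, where $g=g_{vw}$, the sum of the squared norms over all pairs $(v,w)$ is $O(\eta^2)$:*

$$\begin{array}{lll}
\text{(a) } |g|^2-M_{vw}^2,&\text{(b) } L_g-L_vL_w,&\text{(c) } L_vg-g,\\[2pt]
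\text{(d) } P(Me_v\circ g)-g,\quad&\text{(e) } (\tau-\Delta)g,\quad&\text{(f) } (\Lambda_P-I)\tau g.
\end{array}$$

*Proof.* We use two facts, both clear in the eigenbasis. First, every matrix $X$ satisfies
$$\|\tilde RX\tilde R\|\le\tfrac12(\|\tilde MX\|+\|X\tilde M\|).\tag{6}$$
Second, call a tensor *banded* if the levels of the indices of each nonzero entry differ by $O(1)$ and the corresponding eigenvalues of $M$ are at least $\theta$. For a banded tensor, applying $R$ to two legs and applying $M$ to one leg give comparable norms.

(a) These numbers form the matrix $\Psi^*(\mathcal E-I)\Psi=\tilde RX\tilde R$, where $X=\Delta^*(\mathcal E-I)\Delta$ is symmetric. Since $\|X\tilde M\|\le\|(\mathcal E-I)T_4\|$, the claim follows from (6) and Lemma 4.3(c).

(b) The sum is $\|(\tau\tau^*-\mathcal E)(R\otimes R)\|^2$. The tensor $\tau\tau^*-\mathcal E$ is banded, so Lemma 4.3(b) applies.

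(c) The sum is $\|(I\otimes R)(\mathcal E\Psi-\tau R)\|^2$. With $W=\Psi-\tau R$, write
$$\mathcal E\Psi-\tau R=\mathcal EW+(\mathcal E-I)\tau R.$$
The second term contributes $O(\eta^2)$, because $(\mathcal E-I)\tau$ is banded and $(\mathcal E-I)\tau M\approx0$. For the first term, Lemmas 4.2 and 4.3 and inequality (6) give

$$WW^*=T_4-T_3\tau^*-\tau T_3^*+\tau M\tau^*\approx0,\qquad W^*\Psi=\tilde M-S+RY\tilde R\approx0,$$

and $\mathcal E(I\otimes M)\mathcal E\approx T_4$. Therefore

$$\|(I\otimes R)\mathcal EW\|^2=\langle WW^*,T_4\rangle+O(\eta^2)=\|W^*\Psi\|^2+O(\eta^2)=O(\eta^2).$$

(d) Let $X=\omega\tau$ for a weight $\omega$. By (5) and Lemma 4.2, on any two legs,

$$(\tilde R^{-1}\otimes R)\Lambda X=\Gamma(R^{-1}\otimes\tilde R)X\approx\Gamma T_3\approx T_3\approx(\tilde R^{-1}\otimes R)X.$$

The same holds with the two legs exchanged. If $\max(\sigma_i,\sigma_j)\ge\theta$, then one of $\sigma_j/\tilde\sigma_i$ and $\sigma_i/\tilde\sigma_j$ is at least $1/2$. Hence
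$$(I\otimes P)(\Lambda-I)X\approx0.\tag{7}$$
Apply this on legs 1 and 3 of $X=(R\otimes R\otimes I)\tau$, whose slices are $X(v,w,\cdot)=g_{vw}$.

(e), (f) If $Z$ is bounded and $ZM\approx0$, then $Z\tau^*(R\otimes R)\approx ZM\tau^*\approx0$. This says that $\sum\|Zg_{vw}\|^2=O(\eta^2)$, and it applies to $Z=\tau-\Delta$.

For $Z=(\Lambda_P-I)\tau$, relation (7) gives $ZM\approx0$. To check boundedness, note that $P\preceq M/\theta$ implies $P_{vv}\le\lambda/\theta$, and hence $P\circ P\preceq(\lambda/\theta)I$. Splitting off the diagonal multipliers of $\Lambda$ gives $0\preceq\Lambda_P\preceq(1+\lambda^2/\theta)I$. ∎

**Proposition 4.5.** *There is an absolute constant $C$ such that some vertex $v$ lies in a family of at most $C\lambda$ quasi-cliques which together contain all but $C\lambda^4$ of its neighbours.*

*Proof.* Fix a small absolute constant $\delta$. Call an edge *good* if all six quantities in Lemma 4.4 have norm at most $\delta$, for both orders of its ends. Only $O(\lambda^4n)$ edges are not good. So it suffices to put the good edges at each vertex into $O(\lambda)$ quasi-cliques. Write $\epsilon=\sqrt\delta+1/\lambda$. The implied constants below do not depend on $\delta$.

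Let $vw$ be good, put $g=g_{vw}$, and give each vertex $z$ the mass $\pi_z=g_z^2$. The total mass is $1+O(\delta)$. By (b) and (c),
$$\langle\tau g,g\otimes g\rangle=\langle g,L_gg\rangle=\langle L_vg,L_wg\rangle+O(\delta)=1+O(\delta).$$
By (e), $\|\tau g\|\le1+O(\delta)$, so $\|\tau g-g\otimes g\|=O(\epsilon)$. Now (f) and (d) show that

$$\sum_{y,z}M_{yz}\pi_y\pi_z,\qquad\sum_zM_{vz}\pi_z,\qquad\sum_zM_{wz}\pi_z\qquad\text{all equal }1+O(\epsilon).\tag{8}$$

We have $g_z=\langle R^{-1}g,u_z\rangle$ and $|R^{-1}g|^2\le|g|^2/\theta$. Thus $\pi_z=O(\lambda^{-2})$, and (8) also holds with $A$ in place of $M$. By (2), applied to each sign of $g_z$, fewer than $2\lambda$ vertices have $\pi_z>3/\theta$. In particular, every set of $O(\lambda^2)$ vertices has mass $O(1/\lambda)$.

Let $X$ consist of the common neighbours $z$ of $v,w$ such that $\pi_z\le3/\theta$ and the neighbourhood of $z$ has mass at least $0.9$. By (8), the complement of $X$ has mass $O(\epsilon)$.

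Put $N=\lfloor\theta/4\rfloor$. The function $x^T(A+I)x$ is convex in every direction $e_i-e_j$. Pipage rounding of $N\pi|_X/\pi(X)$ therefore gives $N$ vertices of $X$ with $O(\epsilon)N^2$ non-adjacent pairs. Deleting those that miss more than $N/20$ of the others leaves a quasi-clique $B$.

Extend $B$ to a maximal quasi-clique $Q$ and assign $vw$ to $Q$. By Lemma 3.2(a), $v,w\in Q$. Counting the edges from $B$, weighted by the mass of the other end, gives $0.9|B|\le\pi(Q)|B|+10\lambda^3\pi(V)$. Hence $\pi(Q)\ge0.89$.

Suppose that good edges at $v$ are assigned to $k=\lceil3000\lambda\rceil$ distinct sets $Q_1,\dots,Q_k$, with corresponding vectors $g_1,\dots,g_k$. Restrict $g_i$ to the vertices of $Q_i$ lying in no other $Q_j$, and normalize to get $f_i$. By Lemma 3.2(b) this omits $O(\lambda^2)$ vertices of $Q_i$. So the $f_i$ are orthonormal and $\langle f_i,g_i\rangle\ge0.9$.

Let $\Pi$ project onto the eigenvectors of $L_v$ with eigenvalue at least $1/2$. By Lemma 4.2 its rank is at most $4\|L_v\|^2\le1296\lambda$. By (c), $|g_i-\Pi g_i|\le2\delta$, so $|\Pi f_i|\ge0.8$. Then $0.64k\le1296\lambda$, a contradiction. ∎

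## 5. Clique-coverable graphs

We now turn quasi-cliques into exact covers. The first lemma could also be deduced, with another constant, from Montgomery's theorem on fractional clique decompositions [14].

**Lemma 5.1.** *If the complement of a graph has maximum degree at most $b$, the graph has a cover with all loads at most $e(b+1)$.*

*Proof.* Put $a=1/(e(b+1))$. By Shearer's theorem [16], a graph of maximum degree at most $b$ has a random stable set that contains each stable set $B$ with probability exactly $a^{|B|}$. Apply this to the complement, and weight each clique by its probability divided by $a^2$. ∎

Let $\mathcal Q$ be the family of maximal quasi-cliques of $G$.

**Lemma 5.2.** *Suppose that each vertex $v$ selects a family $\mathcal Q_v$ of at most $k$ members of $\mathcal Q$ containing it. Let $r_v$ count the neighbours $w$ with $\mathcal Q_v\cap\mathcal Q_w=\emptyset$. Then there is a cover with $\rho_v\le r_v+O(k\lambda^3+k^2\lambda)$ for every $v$.*

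*Proof.* For each $Q$, take the graph on the vertices selecting $Q$ whose edges are the edges $vw$ of $G$ with $\mathcal Q_v\cap\mathcal Q_w=\{Q\}$. By Lemmas 3.1 and 3.2(b), its complement has maximum degree at most $10\lambda^3+2k\lambda$. Cover each of these edge-disjoint graphs by Lemma 5.1. At most $r_v+k^2\lambda$ edges at $v$ remain, and we use them as cliques of size two. ∎

Given an ordering of $V$, say that $v\in Q$ is *late in $Q$* if at least $K\lambda^3$ vertices of $Q$ precede or equal $v$.

**Lemma 5.3.** *There is an ordering in which each vertex is late in $O(\lambda)$ members of $\mathcal Q$, and these contain all but $O(\lambda^4)$ of its earlier neighbours.*

*Proof.* We build the ordering from the end. Let $U$ be the set of vertices not yet placed. Apply Proposition 4.5 to $G[U]$, place the resulting vertex $v$ last in $U$, and extend the quasi-cliques obtained to members $Q_1,\dots,Q_j$ of $\mathcal Q$. Then $j\le C\lambda$, and $v$ is late in each of them.

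Suppose that $v$ is late in $k=\lceil C\lambda\rceil+1$ further members. Each contains at least $(K-10)\lambda^3-2\lambda(j+k)\ge\lambda^3$ neighbours of $v$ in $U$ that lie in none of the other $j+k-1$ sets. This gives more than $C\lambda^4$ neighbours in $U$ outside $Q_1,\dots,Q_j$, a contradiction. ∎

**Theorem 5.4.** *Under the assumptions of Section 3, $G$ has a cover of average load $O(\lambda^4)$ and a cover of maximum load $O(\lambda^5\log^2\lambda)$.*

*Proof.* Use the ordering of Lemma 5.3, and let each vertex select the members in which it is late. Each member has fewer than $K\lambda^3$ vertices that are not late in it. So every vertex has $O(\lambda^4)$ earlier neighbours with which it shares no selected member, and $\sum r_v=O(\lambda^4n)$. Lemma 5.2 gives the first cover.

For the second cover, we enlarge the selection of each vertex $v$ separately. Let $W$ be the set of neighbours of $v$ that are late in no member currently selected by $v$. Suppose that $|W|\ge16CK\lambda^5$.

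As in [10], a subset of a neighbourhood is fairly dense. Indeed $\langle u_v,\bar u_W\rangle=1$ gives $|\bar u_W|^2\ge1/\lambda$, so $G[W]$ has average degree at least $|W|/\lambda-\lambda$. It therefore has an induced subgraph of minimum degree at least $|W|/(4\lambda)$. Proposition 4.5, applied to that subgraph, gives a quasi-clique $B\subseteq W$ with

$$|B|\ge\frac{|W|}{8C\lambda^2}\ge2K\lambda^3.$$

Extend $B$ to $Q\in\mathcal Q$. By Lemma 3.2(a), $v\in Q$. At least half of $B$ is late in $Q$, so $v$ has not yet selected $Q$. Let it do so, and repeat.

By Lemma 3.2(c), at most $2\lambda$ steps have $|B|\ge K\lambda^4$. In every other step $|W|\le8CK\lambda^6$, and $|W|$ is multiplied by at most $1-1/(16C\lambda^2)$. Thus after $O(\lambda^2\log\lambda)$ steps we have $r_v\le|W|=O(\lambda^5)$. Apply Lemma 5.2. ∎

## 6. Graphs without large cliques

We start from Kerdock's mutually unbiased bases [11, 3], which also underlie de Caen's construction. We change the signs of some inner products at random while keeping the Gram matrix positive semidefinite. The operators used for this are suggested by Kantor's slicing of an orthogonal spread at a nonsingular point [11].

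Fix an even $m\ge2$. Let $\mathbb F$ be a field of characteristic two and order $r$, let $\chi(a)=(-1)^{\mathrm{Tr}_{\mathbb F/\mathbb F_2}(a)}$, and put $N=r^m$. Recall that $\chi(a^2)=\chi(a)$.

Let $\mathbb K$ be the extension of $\mathbb F$ of degree $m-1$, with trace $T:\mathbb K\to\mathbb F$, so that $T(1)=1$. For $t\in\mathbb K$ consider the alternating form

$$T(t^2yy')+T(ty)T(ty')+aT(ty')+a'T(ty)$$

in $(y,a),(y',a')\in\mathbb K\oplus\mathbb F$. Let $B_t$ be its matrix in a fixed basis over $\mathbb F$.

The matrix $B_t+B_{t'}$ is nonsingular when $s=t+t'\ne0$. Indeed, a vector $(y,a)$ in its radical satisfies $T(sy)=0$ and $sy=T(ty)+a\in\mathbb F$. These force $y=0$ and then $a=0$.

Our vertices are the $n=r^{2m-1}$ pairs $v=(t,x)\in\mathbb K\times\mathbb F^m$, and $t$ is called the *slope* of $v$. For $y\in\mathbb F^m$ put

$$f_t(y)=\sum_{i<j}(B_t)_{ij}y_iy_j,\qquad\psi_v(y)=\chi(f_t(y)+x\cdot y).$$

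The vectors $\psi_v$ of a given slope form an orthogonal basis of $\mathbb R^N$. For distinct slopes, $\langle\psi_v,\psi_w\rangle$ is a nondegenerate quadratic Gauss sum and equals $\pm\sqrt N$.

For $b\in\mathbb F$ define the orthogonal operator
$$(W_b\psi)(y)=\chi(by_1)\,\psi(y+be_1).$$
Then $W_bW_{b'}=\chi(bb')W_{b+b'}$. So these operators commute, and $W_b^*=\chi(b)W_b$.

**Lemma 6.1.** *For $v=(t,x)$ and $w=(t',x')$ with $t\ne t'$, there is $\ell(v,w)\in\mathbb F$ such that*

$$\langle\psi_v,W_b\psi_w\rangle=\chi(b\,\ell(v,w))\,\langle\psi_v,\psi_w\rangle\qquad\text{for all }b\in\mathbb F.\tag{9}$$

*It satisfies $\ell(w,v)=\ell(v,w)+1$. Moreover, $\ell(v,w)^2\det(B_t+B_{t'})^2$ is a polynomial of degree at most $2m+2$ in the entries of $B_t,B_{t'},x,x'$.*

*Proof.* Put $f=f_t+f_{t'}$, $h(y)=f(y)+(x+x')\cdot y$, $a=e_1+B_{t'}e_1$ and $z=(B_t+B_{t'})^{-1}a$. Then

$$\psi_v(y)\,(W_b\psi_w)(y)=\chi\big(h(y)+b\,a\cdot y+bx_1'\big),$$

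while
$$h(y)+b\,a\cdot y=h(y+bz)+b(x+x')\cdot z+b^2f(z).$$
Summing over $y$ proves (9) with
$$\ell(v,w)=(x+x')\cdot z+x_1'+\sqrt{f(z)}.$$
The relation between $\ell(w,v)$ and $\ell(v,w)$ follows from (9) and $W_b^*=\chi(b)W_b$. The last assertion follows from Cramer's rule. ∎

Define the *colour* of a pair $v,w$ with distinct slopes to be the coset $\{\ell(v,w),\ell(v,w)+1\}$. It does not depend on the order of the pair.

**Lemma 6.2.** *There is $\nu=\nu(m)$ such that, for $s\ge3$, every set of at least $s^{4(\nu+1)}$ vertices with distinct slopes contains $s$ vertices whose pairs all have different colours.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $2m+2$ in the entries of $B_t$ and $x$, and let $\nu=\dim\mathcal P$. Start with the given set $U$. If a member of $\mathcal P$ vanishes on more than $s^{-4}|U|$ points of $U$ but not on all of them, replace $U$ by those points. Each step enlarges the subspace of $\mathcal P$ vanishing on $U$. So the process stops within $\nu$ steps, with $|U|\ge s^4$.

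Fix $v\in U$ and $c\in\mathbb F$. By Lemma 6.1, the condition $\ell(v,w)=c$ on $w\in U\setminus\{v\}$ is the vanishing of a member of $\mathcal P$. Hence either $\ell(v,\cdot)$ is constant on $U\setminus\{v\}$, or it takes each value at most $s^{-4}|U|$ times.

Call $v$ *exceptional* in the first case. The constants of two exceptional vertices sum to 1. In characteristic two this cannot hold for all three pairs among three vertices, so at most two vertices are exceptional.

Sample $s$ vertices of $U$ independently and uniformly. A repetition or an exceptional vertex occurs with probability at most $(\binom s2+2s)s^{-4}\le1/9$. Given two different pairs of indices, reveal last an index that belongs to only one of them. This shows that the probability that neither failure occurs and the two pairs have the same colour is at most $2s^{-4}$. There are fewer than $s^4/8$ choices of two pairs, so some sample has the required property. ∎

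**Theorem 6.3.** *Fix an even $m\ge2$. For every sufficiently large power $r$ of two, put $n=r^{2m-1}$ and $\lambda=3r^{m/2}$. There is a graph on $n$ vertices with $n^2/4+O(n^2/\lambda)$ edges and clique number $(\log n)^{O_m(1)}$ such that*
$$A+\lambda I\succeq\tfrac12J,$$
*where $J$ is the all-ones matrix.*

*Proof.* Put $Z_c=r^{-1}\sum_b\chi(bc)W_b$. These operators commute, $Z_c^*=Z_{c+1}$ and $\sum_cZ_c=I$. By (9), for distinct slopes,

$$\langle\psi_v,Z_c\psi_w\rangle=\begin{cases}\langle\psi_v,\psi_w\rangle&\text{if }\ell(v,w)=c,\\0&\text{otherwise.}\end{cases}\tag{10}$$

The operator $Z_c$ acts on the first coordinate only, through the $r\times r$ matrix with entries $r^{-1}\chi((y+y')(y+c))$. This is a Hadamard matrix divided by $r$, so its operator norm is $r^{-1/2}$.

Mark each of the $r/2$ colours independently with probability $\delta=1/(200\ln r)$, and put

$$\Omega=I-2\sum_{\{c,c+1\}\text{ marked}}(Z_c+Z_{c+1}).$$

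The commuting symmetric operators $Z_c+Z_{c+1}$ have at most $r$ joint eigenspaces. On each, their eigenvalues sum to 1 and have absolute value at most $2r^{-1/2}$. The sum over the marked colours thus has mean $\delta$ and variance at most $2\delta$. By Bernstein's inequality, it differs from $\delta$ by more than $1/4$ with probability at most

$$2\exp\left(-\frac{1/32}{2\delta+r^{-1/2}/6}\right)\le2r^{-2}.$$

So $0\preceq\Omega\preceq2I$ with probability $1-o(1)$. In that case
$$\Sigma'_{vw}=N^{-1/2}\langle\psi_v,\Omega\psi_w\rangle$$
is a positive semidefinite matrix of operator norm at most $2n/\sqrt N$. Its diagonal blocks, one for each slope, have operator norm at most $2\sqrt N$. By (10), every entry outside these blocks is $\pm1$. It equals the sign of $\langle\psi_v,\psi_w\rangle$, reversed exactly when the colour of the pair is marked.

Replace each diagonal block by a symmetric matrix with zero diagonal, off-diagonal entries $\pm1$ and operator norm at most $3\sqrt N$, whose positive entries contain no clique larger than $3\log_2N$. A random sign matrix has these properties for large $N$, by [7] and a union bound.

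Call the resulting matrix $\Sigma$, and let $A=(J-I+\Sigma)/2$. Then $\Sigma\succeq-5\sqrt N\,I$, which gives $A+\lambda I\succeq J/2$. Since $\Sigma$ has operator norm $O(n/\lambda)$, the number of edges is as stated.

Let $s=\lceil2\delta^{-1}\ln n\rceil+3$. Consider $s$ vertices with distinct slopes whose pairs have different colours. Their adjacencies are independent, and each has probability at most $1-\delta$. So the expected number of such sets that are cliques is at most
$$n^se^{-\delta\binom s2}\le n^{-2}.$$
Choose the marking so that there is none and $0\preceq\Omega\preceq2I$. By Lemma 6.2, a clique meets fewer than $s^{4(\nu+1)}$ slopes. It has at most $3\log_2N$ vertices of each slope, and $s=O(\log^2n)$. ∎

The main result follows by combining the two halves of the paper.

**Theorem 6.4.** *Let $G$ be a simple unweighted graph on $n$ vertices with least eigenvalue at least $-\lambda$, where $\lambda\ge2$. Then:*

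*(i) $G$ has a cover of average load $O(\lambda^4)$;*

*(ii) $G$ has a cover of maximum load $O(\lambda^5\log^2\lambda)$;*

*(iii) $LP-OPT=O(\lambda^4n)$ for every $p$.*

*Conversely, for every $\varepsilon>0$ and arbitrarily large values of $\lambda$, there are graphs with least eigenvalue at least $-\lambda$ in which, respectively, every cover has average load at least $\lambda^{4-\varepsilon}$, every cover has maximum load at least $\lambda^{5-\varepsilon}$, and $LP-OPT\ge\lambda^{4-\varepsilon}n$ for $p=n/2$.*

*Proof.* The upper bounds are Theorem 5.4 and Lemma 2.1.

For the lower bounds, take the graph of Theorem 6.3 with $m>2/\varepsilon$, and let $\omega$ be its clique number. Here $n=(\lambda/3)^{4-2/m}$ and $\omega=\lambda^{o(1)}$. The load of a vertex is at least its degree divided by $\omega$. So every cover has average load at least $n/(3\omega)$, which settles (i).

For (ii), take $k=\lfloor\lambda/2\rfloor$ disjoint copies of this graph and add a vertex adjacent to all the others. Consider a vector with entry $a$ at the new vertex and coordinate sum $s_i$ on the $i$th copy. The quadratic form of $A+\lambda I$ at this vector is at least

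$$\lambda a^2+\sum_{i=1}^k\left(2as_i+\tfrac12s_i^2\right)\ge(\lambda-2k)a^2\ge0.$$

So the least eigenvalue is still at least $-\lambda$, while the new vertex has load at least $kn/\omega$.

For (iii), return to a single copy and put $x_i=1/2$ and $z_{ij}=\frac34+\frac1{4\omega}$. For a clique of size $q$, minimizing over real $h$ shows that the right side of (1) is at least $\binom q2(\frac34+\frac1{4q})$. Hence this solution is feasible.

On the other hand, $A+\lambda I\succeq J/2$ shows that any $n/2$ vertices span at least $n^2/16-\lambda n/4$ edges. Therefore $OPT\le\frac34|E|+O(n^2/\lambda)$, and $LP-OPT\ge n^2/(20\omega)$ for large $r$. ∎

In the cover of (i), cliques of size less than $q$ carry only a fraction $O(q\lambda^4/d)$ of the edge weight. So when $d\ge\lambda^{4+\varepsilon}$ and $d$ is large, almost all the weight lies on cliques of polynomial size, whereas at $d=\lambda^{4-\varepsilon}$ every clique may be polylogarithmic. The graphs of Theorem 6.3 also have maximum cut at most $|E|/2+\lambda n/4$, which is at most $|E|/2+|E|^{5/8+\varepsilon}$ for suitable $m$. We do not know whether these exponents can be reached with bounded clique number.

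## References

[1] A. A. Ageev and M. I. Sviridenko, *Approximation algorithms for maximum coverage and max cut with given sizes of parts*, IPCO 1999, LNCS 1610, pp. 17–30.

[2] P. Austrin and A. Stanković, *Global cardinality constraints make approximating some Max-2-CSPs harder*, APPROX 2019.

[3] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, *$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets*, Proc. London Math. Soc. **75** (1997), pp. 436–480.

[4] S. M. Cioabă, R. J. Elzinga and D. A. Gregory, *Some observations on the smallest adjacency eigenvalue of a graph*, arXiv:1912.03957.

[5] B. Coecke, D. Pavlovic and J. Vicary, *A new description of orthogonal bases*, Math. Structures Comput. Sci. **23** (2013), pp. 555–567.

[6] D. de Caen, *Large equiangular sets of lines in Euclidean space*, Electron. J. Combin. **7** (2000), R55.

[7] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica **1** (1981), pp. 233–241.

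[8] A. Galluccio and P. Nobili, *A $(1-\frac1{2q})$-approximation algorithm for max vertex cover in clique-coverable graphs*, IASI-CNR Report 611 (2004).

[9] A. J. Hoffman, *On spectrally bounded graphs*, in: "A Survey of Combinatorial Theory", North-Holland (1973), pp. 277–283.

[10] Z. Jin, A. Milojević, I. Tomon and S. Zhang, *From small eigenvalues to large cuts, and Chowla's cosine problem*, arXiv:2509.03490.

[11] W. M. Kantor, *Spreads, translation planes and Kerdock sets. I*, SIAM J. Algebraic Discrete Methods **3** (1982), pp. 151–165.

[12] H. K. Kim, J. H. Koolen and J. Y. Yang, *A structure theory for graphs with fixed smallest eigenvalue*, Linear Algebra Appl. **504** (2016), pp. 1–13.

[13] T.-C. Lin, I. H. Kim and M.-H. Hsieh, *A new operator extension of strong subadditivity of quantum entropy*, Lett. Math. Phys. **113** (2023).

[14] R. Montgomery, *Fractional clique decompositions of dense graphs*, Random Structures Algorithms **54** (2019), pp. 779–796.

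[15] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA 2012.

[16] J. B. Shearer, *On a problem of Spencer*, Combinatorica **5** (1985), pp. 241–245.

[17] F. Yip, *Lower bounds for the magnitude of the minimum eigenvalue of graphs with applications to MaxCut and Chowla's cosine problem*, arXiv:2610.01657.

[18] *MaxCut in $H$-free graphs and Chowla's cosine problem*, preprint, arXiv:2612.45635.
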